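# Multi-Module Capacitated Lot-Sizing with Any Number of Modules: An Exact Algorithm under Randomly Perturbed Setup Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multi-module capacitated lot-sizing with $n$ modules and $T$ periods, without or with subcontracting. The problem is NP-hard when $n$ is part of the input. For fixed $n$, the original $O(T^{2n+3})$ bound has recently been lowered to about $T^{n+2}$. We show that a small random perturbation of the setup costs removes $n$ from the exponent.

We assume that the cost functions are concave and nondecreasing, and can be evaluated and inverted in constant time. One independent random number per module is added to that module's setup costs, the same number in every period. All other data are arbitrary. Our algorithm always returns an optimal solution of the resulting instance. Its expected running time is polynomial in $n$ and $T$, and nearly linear in the ratio of the optimal cost to the size of the perturbation. For perturbations of bounded density and optimal cost $O(nT)$, it is $O(n^4T^4\log(nT))$, and $O(T^{7/2}\log T)$ when $n=2$. We extend the result to piecewise concave production costs and, with period-wise perturbations, to time-varying capacities. The worst-case exponent is not improved.

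**Keywords:** multi-module capacitated lot-sizing; subcontracting; piecewise concave costs; dynamic programming; smoothed analysis.

## 1 Introduction

A firm with several machines, or a fleet with several truck sizes, decides in each period which of them to use and how heavily to load them. The multi-module capacitated lot-sizing problem (MCLS) models this decision, and MCLS-S adds the option of subcontracting. We write MCLS-(S) for both.

Anonymous (2019, Theorem 2) solved MCLS-(S) with concave costs in $O(T^{2n+3})$ time for fixed $n$. The best bounds we know follow from Papadopoulos (2026): $O(T^{n+2}\alpha(T))$ deterministic time, where $\alpha$ is the inverse Ackermann function, and $O(T^{n+2})$ randomized time. These algorithms tabulate how often each module runs at full capacity, so $n$ appears in the exponent whatever the costs are. The case $T=1$ already contains the knapsack problem, so hard instances exist. We show that they are exceptional: changing just $n$ numbers slightly, at random, makes an instance tractable.

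### 1.1 MCLS-(S): Problem Definition and Assumptions

The modules have capacities $0<C_1\le\dots\le C_n$, period $t$ has demand $d_t\ge0$, and $s_0=0$. MCLS-S is

$$
\begin{aligned}
\text{Minimize}\quad&\sum_{t=1}^T\Big(\sum_{i=1}^n\big(p_t^i(x_t^i)+q_t^iy_t^i\big)+g_t(z_t)+h_t(s_t)\Big)\\
\text{s.t.}\quad&s_{t-1}+\sum_{i=1}^n x_t^i+z_t=d_t+s_t,\\
&0\le x_t^i\le C_iy_t^i,\qquad y_t^i\in\{0,1\},\qquad s_t,z_t\ge0 .
\end{aligned}\tag{1}
$$

Here $x$, $y$, $z$ and $s$ denote production, setups, subcontracting and stock. MCLS is the case $z=0$. We assume that the instance is feasible.

**Assumption 1 (Costs).** The functions $p_t^i,g_t,h_t$ are concave, nondecreasing and zero at zero. Real arithmetic takes unit time. So does evaluating or inverting a cost function $f$, where inverting means returning $\sup\{x:f(x)\le v\}$ for a given $v\geq 0$.

A nonnegative concave function on $[0,\infty)$ is automatically nondecreasing, so for nonnegative costs monotonicity restricts only the $p_t^i$. Inversion is unnecessary for integer data (Remark 3).

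**Assumption 2 (Perturbation).** The setup costs are $q_t^i=\bar q_t^i+\xi_i$ with $\bar q_t^i\ge0$. All data other than $\xi$ are fixed first. The variables $\xi_1,\dots,\xi_n\ge0$ are independent and, for a known $\gamma>0$, satisfy

$$\Pr(a\le\xi_i<a+\gamma)\le\frac1{nT}\qquad\text{for all }a\in\mathbb R.\tag{2}$$

The optimal cost is at most $U$ for every realization of $\xi$.

A density bounded by $\phi$ satisfies (2) with $\gamma=1/(\phi nT)$. The uniform distribution on $\{0,\gamma,\dots,(nT-1)\gamma\}$ also satisfies it. Time-invariant setup costs remain time-invariant after the perturbation. We write

$$R:=1+nT^2+U/\gamma .$$

### 1.2 Two Generalizations of MCLS-(S)

**(A) Piecewise concave production costs (LS-PC-S).** Each period has one production quantity. Its cost is concave on each of $[b_0,b_1],\dots,[b_{m-1},b_m]$ and $[b_m,\infty)$, where the breakpoints $0=b_0<\dots<b_m$ are common to all periods.

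**(B) Time-varying capacities.** The capacity $C_i$ in (1) is replaced by an arbitrary $C_t^i$. This problem is NP-hard even for $n=1$ (Florian et al. 1980).

### 1.3 Contributions of This Paper

(i) Under Assumptions 1 and 2, we solve MCLS-(S) exactly in expected time $O(n^2T^2R\log R)$, with $n$ part of the input. For $n=2$ the bound is $O(T^{3/2}R\log R)$ (Theorem 2).

(ii) For fixed $n$, consider an infinite sequence of periods satisfying Assumption 1 whose optimal cost grows at most linearly. For Lebesgue-almost every $\xi$, the first $T$ periods can be planned optimally in $O(T^4\log^3T)$ time (Corollary 1).

(iii) We obtain analogous expected bounds for (A), with one perturbed fixed charge per bounded piece, and for (B), with setup costs perturbed independently in each period (Theorems 3 and 4).

(iv) Under standard complexity hypotheses, the exponent of $U/\gamma$ in (i) is optimal and monotonicity cannot be dropped (Proposition 1).

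Table 1 compares the bounds. In its setting, our exponent of $T$ for MCLS-(S) is below $n+2$ for every $n\ge2$.

| Problem | Guarantee | Time | Source |
|---|---|---|---|
| MCLS-(S), fixed $n$ | worst case | $O(T^{2n+3})$ | Anonymous (2019) |
| MCLS-(S), fixed $n$ | worst case | $O(T^{n+2}\alpha(T))$ | from Papadopoulos (2026) |
| MCLS-(S), $n=2$ | expected | $O(T^{7/2}\log T)$ | Theorem 2 |
| MCLS-(S), any $n$ | expected | $O(n^4T^4\log(nT))$ | Theorem 2 |
| LS-PC-S, fixed $m$ | worst case | $O(T^{m+2}\alpha(T))$ | Papadopoulos (2026) |
| LS-PC-S, any $m$ | expected | $O(m^3T^4\log(mT))$ | Theorem 3 |

*Table 1: Exact algorithms. The expected bounds assume nondecreasing, invertible costs, perturbations of bounded density, and $U=O(nT)$ (respectively $U=O(mT)$).*

**Remark 1.** Our guarantees concern the perturbed instance. Running our algorithm in lockstep with that of Papadopoulos (2026), and stopping when either finishes, achieves our expected bound and that worst-case bound simultaneously.

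*Organization of the rest of the paper.* Section 2 reviews earlier work. Section 3 treats MCLS-(S), Section 4 the generalizations, and Section 5 the limits of the result. Section 6 concludes.

## 2 Literature Review

**Exact algorithms.** For $n=1$, Florian and Klein (1971) solved MCLS in $O(T^4)$ time, and Atamtürk and Hochbaum (2001) solved MCLS-S in $O(T^5)$ time. Koca et al. (2014) solved LS-PC-S in $O(T^{2m+3})$ time, and Ou (2017) obtained $O(T^{m+2}\log T)$ for piecewise linear costs. Papadopoulos (2026) reached $O(T^{m+2}\alpha(T))$ for piecewise concave costs by Monge matrix searching. That result applies to MCLS-(S) with $m\le n$ once periods are split into stages as in Section 3.

Generating candidate stock levels forward and backward from regeneration points goes back to Kırca (1990). Mehiri et al. (2026) bound the number of such levels through the additive structure of the capacities. We use the same candidates and the same matrix search, but discard most candidates using the costs.

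**Approximation schemes.** Van Hoesel and Wagelmans (2001) and Chubanov et al. (2006) gave fully polynomial approximation schemes for capacitated lot-sizing. Our first phase adopts their idea of computing the largest stock attainable within a rounded budget.

**Smoothed analysis.** The framework is due to Spielman and Teng (2004). Beier and Vöcking (2004) showed that the knapsack algorithm of Nemhauser and Ullmann (1969) has polynomial smoothed running time. Beier et al. (2023) bounded the expected number of Pareto optima in bicriteria integer problems. Beier and Vöcking (2006), Röglin and Vöcking (2007), and Röglin and Teng (2009) converted pseudopolynomial algorithms for binary or integer linear problems into smoothed polynomial ones.

These results do not apply directly to (1), for three reasons.

- The problem has continuous variables and nonlinear costs.
- Our perturbation does not separate plans that use each module equally often, and there may be exponentially many of these.
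- With nonlinear holding costs, a dominated partial plan can cease to be dominated later, so the usual list recursion need not produce Pareto sets.

We therefore prune with an approximate value function and count *nearly* Pareto-optimal vectors. The counting argument starts from the shift used in Ta-Shma's (2015) proof of the isolation lemma.

## 3 Exact Algorithm for MCLS and MCLS-S

We split each period $t$ into one *stage* per module, followed in MCLS-S by a subcontracting stage. This gives $N\le(n+1)T$ stages. Stage $j$ produces $x_j\in[0,u_j]$ at cost $P_j(x_j)$, and has a set $B_j$ of *regular* quantities.

- For module $i$, let $u_j=C_i$, $P_j(x)=p_t^i(x)+q_t^i\mathbf 1[x>0]$ and $B_j=\{0,C_i\}$.
- For subcontracting, let $u_j=1+d_1+\dots+d_T$, $P_j=g_t$ and $B_j=\{0\}$. This upper bound loses nothing, since costs are nondecreasing.

The last stage of period $t$ has demand $D_j=d_t$ and holding cost $H_j=h_t$. Other stages have $D_j=0$ and $H_j=0$. Stock is now indexed by stages, with $s_j=s_{j-1}+x_j-D_j$. The *anchors* are the index $0$ and the last stage of each period.

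**Definition 1 (Segment).** A segment from $(j,s)$ to $(j',s')$, where $j\le j'$, is a choice of $x_{j+1},\dots,x_{j'}$ that takes the stock from $s_j=s\ge0$ to $s_{j'}=s'$ and keeps it nonnegative. Its cost is $\sum_{r=j+1}^{j'}(P_r(x_r)+H_r(s_r))$. It is *regular* if $x_r\in B_r$ for all its stages.

Let $F_j(s)$ be the least cost of a segment from $(0,0)$ to $(j,s)$, or $+\infty$ if none exists. Part (b) below is the classical regeneration property, in the form we need.

**Theorem 1.** *Under Assumption 1, with nonnegative setup costs:*

*(a) Each $F_j$ is nondecreasing. In particular, the optimal cost is $F_N(0)$.*

*(b) In some optimal plan with $s_N=0$, every state $(j,s_j)$ is joined by a regular segment of the plan to a state $(k,0)$, where $k$ is an anchor before, at or after $j$.*

*Proof.* See Appendix A. □

We also use the following known routine.

**Lemma 1** (Klawe and Kleitman 1990; Papadopoulos 2026, Lemmas 3.4 and 3.6 and Proposition 3.7). *Let $Y,Y'$ be sorted sets of reals with $M$ elements in total, and let $\omega:Y'\to\mathbb R$. Let $\psi$ be concave on a closed interval $I$ and evaluable in constant time. The values*
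$$\min\{\omega(y')+\psi(y-y'):y'\in Y',\ y-y'\in I\},\qquad y\in Y,$$
*and their minimizers can be computed in $O(M\alpha(M+2))$ total time.*

Our algorithm, DP-Prune, takes $U$ and a tolerance $\eta>0$. It has three phases:

(I) approximate every $F_j$ within $\eta$;

(II) grow regular segments from the anchors, discarding those that the approximation shows to be too expensive;

(III) optimize exactly over the surviving stock levels.

### 3.1 Approximate minimum costs

Put $\delta=\eta/(2N)$ and $K=\lfloor(U+\eta)/\delta\rfloor$. Define $\hat F_j$ like $F_j$, but with the integer costs $\lceil P_r/\delta\rceil$ and $\lceil H_r/\delta\rceil$. Set $A_j(s)=\delta\hat F_j(s)$ if $\hat F_j(s)\le K$, and $A_j(s)=\infty$ otherwise. At most $2N$ terms are rounded, so

$$F_j(s)\le A_j(s)\le F_j(s)+\eta\quad\text{whenever }A_j(s)<\infty\text{ or }F_j(s)\le U.\tag{3}$$

**Lemma 2.** *After $O(NK\log K)$ preprocessing, any value $A_j(s)$ can be found in $O(\log K)$ time.*

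*Proof.* The functions $P_j$ and $H_j$ are nondecreasing and left-continuous. Their sublevel sets are therefore closed intervals starting at zero, with right ends
$$\rho_j(r)=\max\{x\le u_j:P_j(x)\le r\delta\},\qquad\theta_j(r)=\sup\{s:H_j(s)\le r\delta\}.$$
For integers $0\le\beta\le K$, put $W_0(\beta)=0$ and
$$
\begin{aligned}
X_j(\beta)&=\max_{r=0,\dots,\beta}\{W_{j-1}(\beta-r)+\rho_j(r)\},\\
W_j(\beta)&=\max_{r=0,\dots,\beta}\min\{X_j(\beta-r)-D_j,\ \theta_j(r)\}.
\end{aligned}
$$
A negative $W_j(\beta)$ is replaced by $-\infty$.

We claim that $\{s\ge0:\hat F_j(s)\le\beta\}=[0,W_j(\beta)]$. This holds for $j=0$. If it holds for $j-1$, the values of $s_{j-1}+x_j$ attainable within budget $\beta$ form the interval $[0,X_j(\beta)]$. A stock $s\ge0$ is then attainable within budget $\beta$ exactly when $s+D_j\le X_j(\beta-r)$ and $s\le\theta_j(r)$ for some $r$. This proves the claim, so $A_j(s)$ can be found by bisection in $W_j$.

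For real $r$ with $0\le r\delta<P_j(u_j)$, we have $\rho_j(r)=\inf\{x:P_j(x)>r\delta\}$. The set $\{(r,x):P_j(x)>r\delta\}$ is convex, so $\rho_j$ is convex on this range. For larger $r$ it is constant. Two applications of Lemma 1 with $\psi=-\rho_j$, omitting infinite entries, therefore compute $X_j$.

In the formula for $W_j(\beta)$, the first argument of the minimum is nonincreasing in $r$ and the second is nondecreasing. Bisection finds the best $r$. Each stage thus takes $O(K\log K)$ time. □

### 3.2 Calculating candidate stock levels

For each anchor $k$ and each $j\in\{0,\dots,N\}$, we build a list $\mathcal L(k,j)$ of pairs $(s,c)$, sorted by $s$. Each pair records the cost $c$ of a regular segment. The segment runs from $(k,0)$ to $(j,s)$ if $j\ge k$, and from $(j,s)$ to $(k,0)$ if $j<k$.

Start with $\mathcal L(k,k)=\{(0,0)\}$. Candidates for $\mathcal L(k,j)$ arise as follows, provided that $s\ge0$.

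- For $j>k$, each $(s',c')\in\mathcal L(k,j-1)$ and $x\in B_j$ give $s=s'+x-D_j$ and $c=c'+P_j(x)+H_j(s)$.
- For $j<k$, each $(s',c')\in\mathcal L(k,j+1)$ and $x\in B_{j+1}$ give $s=s'-x+D_{j+1}$ and $c=c'+P_{j+1}(x)+H_{j+1}(s')$.

Among candidates with equal $s$, take a cheapest one. Keep it if and only if

$$
\begin{aligned}
A_k(0)+c&\le A_j(s)+\eta<\infty&&\text{when }j>k,\\
A_j(s)+c&\le A_k(0)+\eta<\infty&&\text{when }j<k.
\end{aligned}\tag{4}
$$

Let $V_0=\{0\}$. For $j\ge1$, let $V_j$ be the set of stock levels that occur in some $\mathcal L(k,j)$.

**Lemma 3.** *If the optimal cost is at most $U$, the plan of Theorem 1(b) has $s_j\in V_j$ for all $j$.*

*Proof.* Every prefix of an optimal plan is a cheapest segment to its endpoint. Hence a segment of the plan from $(j,s_j)$ to $(j',s_{j'})$, of cost $c$, satisfies
$$F_j(s_j)+c=F_{j'}(s_{j'})\le U.$$
By (3), $A_j(s_j)+c\le A_{j'}(s_{j'})+\eta<\infty$.

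Now follow a regular segment of the plan away from its anchor $k$. By induction, at each stage $j$ on it a candidate arises with stock $s_j$ and cost at most that of the plan between $k$ and $j$. By the inequality just proved, the cheapest such candidate passes (4). □

### 3.3 Counting the candidates

Consider a set $\mathcal A\subseteq\{0,\dots,\tau\}^n$ and functions $w:\mathcal A\to\mathbb R$ and $c_0:\mathcal A\to[0,\infty)$, none of which depends on $\xi$. Put $c_\xi(\nu)=c_0(\nu)+\xi\cdot\nu$.

**Definition 2 (Efficient Vector).** A vector $\nu\in\mathcal A$ is *$\varepsilon$-efficient* if $c_\xi(\nu)\le c_\xi(\mu)+\varepsilon$ for all $\mu\in\mathcal A$ with $w(\mu)\ge w(\nu)$.

To connect this with the lists, fix $(k,j)$. The *count vector* $\nu$ of a regular segment records how often each module runs at full capacity. Let $\mathcal A$ contain the count vectors of all regular segments of the kind stored in $\mathcal L(k,j)$, whether or not they survive. Let $w(\nu)=\sum_iC_i\nu_i$, and let $c_0(\nu)$ be the least cost of such a segment with counts $\nu$ when $\xi=0$. Then $\tau=T$, and $c_\xi(\nu)$ is the least perturbed cost of a segment with counts $\nu$.

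**Lemma 4.** *The length of $\mathcal L(k,j)$ is at most the number of $2\eta$-efficient vectors $\nu\in\mathcal A$ with $c_\xi(\nu)\le U+2\eta$.*

*Proof.* The case $j=k$ is trivial. Otherwise, assign to each $(s,c)$ in the list the count vector $\nu$ of its segment. Since $\nu$ determines $s$, this assignment is injective. By (4), $c_\xi(\nu)\le c\le U+2\eta$.

Take $\mu\in\mathcal A$ with $w(\mu)\ge w(\nu)$, and let $s'$ be the stock at stage $j$ that it determines. If $j>k$, then $s'\ge s$. By (3), (4) and Theorem 1(a),
$$F_k(0)+c\le F_j(s)+2\eta\le F_j(s')+2\eta\le F_k(0)+c_\xi(\mu)+2\eta .$$
If $j<k$, then $s'\le s$, and in the same way
$$F_j(s)+c\le F_k(0)+2\eta\le F_j(s')+c_\xi(\mu)+2\eta\le F_j(s)+c_\xi(\mu)+2\eta .$$
In both cases the first term is finite by (4). Cancelling it gives $c_\xi(\nu)\le c\le c_\xi(\mu)+2\eta$. □

The next lemma is the only place where the perturbation is used.

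**Lemma 5.** *Let $n,\tau\ge1$ be integers and $U'\ge0$. Let $\xi_1,\dots,\xi_n\ge0$ be independent, with $\Pr(a\le\xi_i<a+\gamma)\le1/(n\tau)$ for all $a$. Let $E$ be the expected number of $\varepsilon$-efficient vectors with $c_\xi(\nu)\le U'$.*

*(a) If $\varepsilon=\gamma/4$, then $E\le3(1+4U'/\gamma+6n\tau^2)$.*

*(b) If $n=2$, $\varepsilon=2\gamma\tau$ and $w(\nu)=C_1\nu_1+C_2\nu_2$ with $0<C_1\le C_2$, then $E=O\big((\tau^2+U'/\gamma)/\sqrt\tau\big)$.*

*Proof.* We examine each vector under its own shifted perturbation. The vectors that qualify then have well-separated values of a potential function.

*Step 1: quantiles.* Put $M=n\tau$. For $0<v<M$, let
$$Q_i(v)=\min\{a:\Pr(\xi_i\le a)\ge v/M\}.$$
This function is nonnegative, nondecreasing and left-continuous. If $v$ is uniform on $(0,M)$, then $Q_i(v)$ is distributed as $\xi_i$. Extend it by $Q_i(v)=\gamma(v-1)$ for $v\le0$. We claim that

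$$Q_i(v+1)\ge Q_i(v)+\gamma\qquad\text{for all }v<M-1.\tag{5}$$

For $v\le0$ this is immediate. If it failed for some $v>0$, left-continuity would give $v'\in(0,v)$ with $Q_i(v+1)<Q_i(v')+\gamma$. The interval $[Q_i(v'),Q_i(v')+\gamma)$ would then have probability at least $(v+1-v')/M>1/M$, a contradiction.

*Step 2: shifting.* For $\zeta\in Z:=(-\tau,M)^n$, let $S(\zeta)$ be the set of $\nu\in\mathcal A$ such that

- $\zeta+\nu\in(0,M)^n$, and
- $\nu$ is $\varepsilon$-efficient, with cost at most $U'$, under the perturbation $\xi_i=Q_i(\zeta_i+\nu_i)$.

Write the probability that a given $\nu$ is counted as an integral over $(0,M)^n$, and translate the variable by $\nu$. Summing over $\nu$ gives

$$E=M^{-n}\int_Z|S(\zeta)|\,d\zeta\le\Big(1+\frac1n\Big)^n\max_\zeta|S(\zeta)|\le3\max_\zeta|S(\zeta)|.\tag{6}$$

*Step 3: the potential.* Fix $\zeta$, and for $\nu\in S(\zeta)$ define
$$\ell(\nu)=c_0(\nu)+\sum_{i=1}^n\sum_{r=1}^{\nu_i}\Big(Q_i(\zeta_i+r)-\frac\gamma2\Big).$$
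Take $\nu,\mu\in S(\zeta)$, and let $\xi_i=Q_i(\zeta_i+\nu_i)$ be the perturbation belonging to $\nu$. By (5),
$$
\begin{aligned}
Q_i(\zeta_i+r)&\ge\xi_i+\gamma(r-\nu_i)&&\text{for }\nu_i<r\le\mu_i,\\
Q_i(\zeta_i+r)&\le\xi_i-\gamma(\nu_i-r)&&\text{for }r\le\nu_i.
\end{aligned}
$$
Sum the first inequality over $\nu_i<r\le\mu_i$, or the second over $\mu_i<r\le\nu_i$. In either case, coordinate $i$ contributes at least $\xi_i(\mu_i-\nu_i)+\frac\gamma2(\mu_i-\nu_i)^2$ to $\ell(\mu)-\ell(\nu)$. Hence
$$\ell(\mu)-\ell(\nu)\ge c_\xi(\mu)-c_\xi(\nu)+\frac\gamma2\|\mu-\nu\|^2 .$$
Since $\nu$ is $\varepsilon$-efficient under $\xi$,

$$\ell(\mu)-\ell(\nu)\ge\frac\gamma2\|\mu-\nu\|^2-\varepsilon\qquad\text{whenever }w(\mu)\ge w(\nu).\tag{7}$$

The double sum defining $\ell(\nu)$ has at most $n\tau$ terms. Each is at least $-\gamma\tau-\gamma/2$, and those of coordinate $i$ are at most $\xi_i$. Therefore

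$$-\tfrac32\gamma n\tau^2\le\ell(\nu)\le c_\xi(\nu)\le U'.\tag{8}$$

*Step 4: part (a).* Any two distinct vectors of $S(\zeta)$ can be ordered by $w$. By (7), their potentials differ by at least $\gamma/4$. By (8), $|S(\zeta)|\le1+4U'/\gamma+6n\tau^2$. Now apply (6).

*Step 5: part (b).* Place $\nu\in S(\zeta)$ in the cell
$$(a,b)=\big(\lfloor w(\nu)/C_2\rfloor,\ \lfloor\ell(\nu)/\varepsilon\rfloor\big).$$
Distinct vectors in one cell have different first coordinates, since otherwise their weights would differ by at least $C_2$. By (7), their squared distance is less than $4\varepsilon/\gamma=8\tau$. A cell thus holds at most $1+\sqrt{8\tau}$ vectors.

If $(a,b)$ and $(a',b')$ are nonempty cells with $a'>a$, then (7) gives $b'\ge b-1$. So at most two nonempty cells share a value of $a+b$. By (8) and $0\le a\le2\tau$, this sum takes $O(\tau+U'/(\gamma\tau))$ values. Multiplying the bounds and applying (6) proves (b). □

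### 3.4 Optimal solution and complexity analysis

Phase (III) sets $G_0(0)=0$ and computes, for $s\in V_j$,

$$G_j(s)=H_j(s)+\min\big\{G_{j-1}(s')+P_j(s+D_j-s'):\ s'\in V_{j-1},\ 0\le s+D_j-s'\le u_j\big\}.\tag{9}$$

Each stage is one application of Lemma 1, with infinite entries omitted. The algorithm returns a plan attaining $G_N(0)$. Recursion (9) uses the true costs, so rounding affects only which stock levels are considered.

**Theorem 2.** *Under Assumptions 1 and 2, DP-Prune returns an optimal solution of MCLS-(S) for every realization of $\xi$. With $\eta=\gamma/8$, its expected running time is*
$$O(n^2T^2R\log R),\qquad R=1+nT^2+U/\gamma .$$
*For $n=2$ and $\eta=\gamma T$, it is $O(T^{3/2}R\log R)$. The hidden constants are absolute.*

*Proof.* See Appendix B. □

If the densities are bounded by $\phi$, then $R=O(nT(T+\phi U))$. This gives the entries of Table 1. The following consequence involves no random perturbation.

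**Corollary 1.** *Fix $n\ge2$, real capacities, and an infinite sequence of periods satisfying Assumption 1, with setup costs $\bar q_t^i+\xi_i$ and $\bar q_t^i\ge0$. Suppose that, for $\xi=0$, the problem on the first $T$ periods is feasible with optimal cost $O(T)$. Then for Lebesgue-almost every $\xi\in[0,\infty)^n$, DP-Prune solves the $T$-period problem in $O(T^4\log^3T)$ time, and in $O(T^{7/2}\log^3T)$ time if $n=2$. The constants depend on $n$, the sequence and $\xi$.*

*Proof.* See Appendix C. □

**Remark 2 (Unknown $U$).** The time bound holds for any trial value of $U$. By Lemma 3, a trial returns a plan of cost at most $U$ exactly when one exists, and that plan is then optimal. We may therefore start from $U=\gamma nT^2$ and double it until a trial succeeds. The bounds for the trials form a geometric sum.

**Remark 3 (Integer data).** Suppose that demands and capacities are integers. Replace $p_t^i,g_t,h_t$ by their linear interpolants at the integers. The two instances agree on integer plans, both have an integer optimum by Theorem 1(b), and (9) returns an integer plan. No attainable stock exceeds $\sum_ju_j$, so the interpolants can be inverted by bisection. Evaluation alone thus suffices, at the price of a factor $O(\log(2+\sum_ju_j))$.

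## 4 Exact Algorithms for the Two Generalizations

**Theorem 3.** *Consider LS-PC-S with production costs*
$$p_t(x)=\bar p_t(x)+\sum_{i=1}^m\xi_i\mathbf 1[x>b_{i-1}].$$
*Suppose that Assumption 1 holds, except that $\bar p_t$ need only be concave on each closed piece. Let $\xi$ and $U$ be as in Assumption 2, with $m$ in place of $n$. Then an optimal solution can be found in expected time $O(mT^2R\log R)$, where $R=1+mT^2+U/\gamma$.*

*Proof.* Use one stage per period, with $P_j=p_j$, $B_j=\{b_0,\dots,b_m\}$ and $u_j=b_{m+1}:=b_m+1+\sum_td_t$. Each $P_j$ is nondecreasing, left-continuous and concave on each closed piece. Section 3 needs three changes.

1. For Theorem 1(b), confine each $x_j$ to one closed piece. This splits the plans into finitely many polytopes, on each of which the cost is concave. Appendix A applies to a cheapest vertex among all of them, because an irregular quantity is interior to its piece.
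2. In Lemma 2, the function $\rho_j$ is convex on each range $P_j(b_{i-1})\le r\delta<P_j(b_i)$, $1\le i\le m+1$, by the same argument on $[b_{i-1},b_i]$. It is constant beyond these ranges. Hence $X_j$, and likewise (9), take $O(m)$ applications of Lemma 1 per stage.
3. Let $\nu_i$ count the periods of a regular segment with $x_j\ge b_i$. For a regular quantity, this condition is equivalent to $x_j>b_{i-1}$. The segment therefore produces $w(\nu)=\sum_i(b_i-b_{i-1})\nu_i$, and the perturbation adds $\xi\cdot\nu$ to its cost. Lemmas 3–5 apply as before.

Take $\eta=\gamma/8$, so that $K=O(TR)$. Phase (I) takes $O(mT^2R\log R)$ time. There are $O(T^2)$ lists, each of expected length $O(R)$. As in Appendix B, phases (II) and (III) spend $O(m\log R)$ time per entry. □

**Theorem 4.** *Consider MCLS-(S) with arbitrary capacities $C_t^i$, under Assumption 1. Let $q_t^i=\bar q_t^i+\xi_t^i$, where $\bar q_t^i\ge0$ and the $nT$ variables $\xi_t^i\ge0$ are independent and satisfy (2). If the optimal cost is always at most $U$, an optimal solution can be found in expected time $O(n^2T^2R\log R)$, where $R=1+nT+U/\gamma$.*

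*Proof.* Give each pair $(i,t)$ its own coordinate. Count vectors then lie in $\{0,1\}^{nT}$, and $w(\nu)=\sum_{i,t}C_t^i\nu_t^i$. Theorem 1 and Lemmas 2–4 are unchanged. Lemma 5(a), in dimension $nT$ with $\tau=1$, bounds each expected list length by $O(R)$. The accounting in Appendix B completes the proof. □

## 5 Limits of the Result

**Proposition 1.**

*(a) Let $0<\epsilon<1$. Unless the randomized Strong Exponential Time Hypothesis (SETH) fails, no algorithm solves all integer instances of Theorem 2 in expected time $(U/\gamma)^{1-\epsilon}$ times a polynomial in the input length.*

*(b) Suppose that production costs need only be nonnegative and concave on $[0,C_i]$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no exact algorithm has expected time polynomial in the input length and $U/\gamma$.*

*Proof.* Take a Subset Sum instance with items $C_1,\dots,C_n$ and target $d$. After removing trivial cases and doubling all numbers, we have $2\le C_i\le d\le\sum_iC_i$. Put $T=1$ and $d_1=d$.

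(a) Allow no subcontracting and no production or holding costs. Let $\bar q^i=n^2C_i$, and draw $\xi_i$ uniformly from $\{0,\dots,n-1\}$, so that $\gamma=1$. The total perturbation is less than $n^2$. Hence the optimal cost is below $n^2(d+1)$ exactly when some subset sums to $d$. A minimal subset with sum at least $d$ has sum below $2d$, so we may take $U=2n^2d$.

The supposed algorithm would solve Subset Sum in expected time $d^{1-\epsilon}\,\mathrm{poly}(n,\log d)$. Abboud et al. (2022) show that, under SETH, for every $\epsilon'>0$ there is $\delta'>0$ for which time $O(d^{1-\epsilon'}2^{\delta'n})$ is impossible. Their reduction gives the same conclusion for randomized algorithms under randomized SETH.

(b) Put $\bar q^i=0$ and
$$p^i(x)=(n+1)x(C_i-x),\qquad h(s)=(n+1)s,\qquad g(z)=(n+1)\min\{z,1\}.$$
Draw $\xi_i$ uniformly from $\{0,1/n,\dots,(n-1)/n\}$, so that $\gamma=1/n$. Subcontracting everything shows that we may take $U=n+1$.

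A subset summing to $d$ gives a plan of cost at most $n$. Conversely, since $x(C_i-x)\ge\min\{x,C_i-x\}$, a plan of cost at most $n$ has
$$\sum_i\min\{x^i,C_i-x^i\}+s+z<1 .$$
Rounding each $x^i$ to the nearer of $0$ and $C_i$ gives a subset whose sum differs from $d$ by less than one, and so equals $d$. The optimal cost therefore decides Subset Sum for every realization of $\xi$. □

## 6 Conclusion

For nondecreasing concave costs that can be inverted, perturbing one setup cost parameter per module makes MCLS-(S) exactly solvable in expected time polynomial in $n$, $T$ and $U/\gamma$. The number of modules no longer needs to be fixed. The method also covers piecewise concave costs and, with period-wise perturbations, arbitrary capacities. We have not treated the two-echelon problem or carried out computational experiments, and we do not know whether the exponent $4$ in Corollary 1 can be lowered.

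## Appendices

### A Proof of Theorem 1

(a) Let $0\le s\le s'$, and take a segment from $(0,0)$ to $(j,s')$. Cap every partial sum $x_1+\dots+x_r$ at $D_1+\dots+D_j+s$. All stocks remain nonnegative, and the final stock becomes $s$. No quantity or stock increases, so the cost does not increase.

(b) The plans with $s_N=0$ form a polytope on which the cost is concave, so some vertex is optimal. Let $k<l$ be consecutive members of the set of anchors at which this vertex has zero stock.

Suppose that two stages $j<j'$ in $\{k+1,\dots,l\}$ have irregular quantities. Both quantities lie strictly between their bounds. For subcontracting, this holds because total production equals total demand.

Moreover, $s_r>0$ for $j\le r<j'$. If $r$ is an anchor, this follows from the choice of $k$ and $l$. Otherwise $s_r=s_{r-1}+x_r$, which is positive because $x_j>0$ when $r=j$, and by induction when $r>j$.

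A small amount can therefore be moved between $x_j$ and $x_{j'}$ in either direction, which is impossible at a vertex. So at most one stage in $\{k+1,\dots,l\}$ is irregular. The states before it are joined regularly to $(k,0)$, and the remaining states to $(l,0)$. If there is no irregular stage, either anchor serves. □

### B Proof of Theorem 2: Correctness and Complexity of DP-Prune

Every finite value in (9) is the cost of a feasible segment from $(0,0)$. By Lemma 3, the recursion includes an optimal plan. The output is therefore optimal.

Let $\Lambda$ be the total length of the lists. For both choices of $\eta$, we have $K=O(N(1+U/\eta))$ and $\log K=O(\log R)$. Phase (I) takes $O(NK\log K)$ time by Lemma 2.

In phase (II), each list is obtained by merging at most two shifted copies of a sorted list. Each test (4) takes $O(\log K)$ time. Merging the $T+1$ lists of stage $j$ into $V_j$ takes $O(\log(T+1))$ time per entry.

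In phase (III), we always have $|V_j|\le(T+1)2^{nT}$. Since $\alpha(M)=O(\log\log M)$, the inverse Ackermann factor in Lemma 1 is $O(\log R)$.

For every realization of $\xi$, the running time is thus

$$O\big((N^2(1+U/\eta)+\Lambda)\log R\big).\tag{10}$$

There are $O(nT^2)$ lists. We bound their lengths by Lemmas 4 and 5, with $\tau=T$, $\varepsilon=2\eta$ and $U'=U+2\eta$.

- For $\eta=\gamma/8$, each list has expected length $O(R)$. The expectation of (10) is $O(n^2T^2R\log R)$.
- For $n=2$ and $\eta=\gamma T$, each list has expected length $O(R/\sqrt T)$, and $N^2(1+U/\eta)=O(TR)$. The expectation of (10) is $O(T^{3/2}R\log R)$. □

### C Proof of Corollary 1

Countably many unit cubes cover $[0,\infty)^n$, so it suffices to treat $\xi$ uniform on one such cube. There is a constant $\kappa\geq 1$ such that, throughout the cube, the optimal cost for $T$ periods is at most $\kappa T$.

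Given $T$, let $T'=2^r$ be the least power of two with $T'\ge T$. Put $\gamma=1/(nT')$. Take $\eta=\gamma/8$, or $\eta=\gamma T'$ if $n=2$. Run DP-Prune with the trial values $U=T',2T',\dots$, as in Remark 2. There are $O(1)$ trials, each with $U\le2\kappa T'$.

Let $\Gamma_r$ be the number of $2\eta$-efficient vectors of cost at most $2\kappa T'+2\eta$, summed over all pairs $(k,j)$ of the horizon $T'$. The triple $(\mathcal A,w,c_0)$ of a pair $(k,j)$ does not depend on the horizon. By Lemma 4, $\Lambda\le\Gamma_r$ in every trial, simultaneously for all $T$ with $2^{r-1}<T\le2^r$.

Lemma 5 gives $\mathbb E\,\Gamma_r=O(2^{4r})$, and $\mathbb E\,\Gamma_r=O(2^{7r/2})$ if $n=2$. By Markov's inequality, $\Pr(\Gamma_r>r^2\,\mathbb E\,\Gamma_r)\le r^{-2}$. By the Borel–Cantelli lemma, almost every $\xi$ satisfies $\Gamma_r\le r^2\,\mathbb E\,\Gamma_r$ for all large $r$.

The term $N^2(1+U/\eta)$ is $O(T^4)$ in general and $O(T^3)$ for $n=2$. Substituting in (10) gives the stated bounds. □
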